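# Well-posedness in vector optimization: stability at generic parameters and polyhedral cones

Claude

*Autonomous unpublished manuscript*

Bednarczuk proved that the solution multifunction of a well-posed vector optimization problem with continuous objective and upper continuous constraints is upper continuous, provided the performance multifunction is $(-\mathcal K)$-upper Hausdorff continuous. We remove the last assumption outside a meagre set of parameters. The result concerns a continuous objective and feasible sets depending continuously on a parameter in a metrizable space, where all value sets have the domination property and all their minimal points are strict. Among closed convex pointed cones with nonempty interior, it holds for all such families exactly when the cone is polyhedral. No compactness, boundedness, convexity or containment property is then needed. For other cones, including generating cones in Banach spaces, it holds if the minimal values of the family form a separable set containing no "ladder" bounded below. For cones with nonempty interior and completely regular decision spaces, we also characterize the solvable problems that are stable under all continuous perturbations.

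## 1. Introduction

In scalar optimization, continuity of the data makes the optimal value upper semicontinuous, and well-posedness then gives stability of solutions. Theorem 6.1 of Bednarczuk 1994 is the vector counterpart of the second step. It states that the solution multifunction is upper continuous at $u_0$ if the objective is continuous, the feasible set multifunction is upper continuous, the problem is well-posed, and the performance multifunction is $(-\mathcal K)$-upper Hausdorff continuous at $u_0$.

The last assumption concerns the unknown minimal values of the perturbed problems, and it does not follow from continuity of the data. Bednarczuk 1994 verifies it through the containment property, combined with compactness of the minimal set or with uniform lower continuity. Variants of containment also underlie the later results of Bednarczuk 2002B, 2002C, 2007. This property is restrictive: it fails for the unit square ordered by $\mathbb R^2_+$.

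Other results rely on compactness or on special structure. Xiang, Zhou 2006 and Xiang, Yin 2007 study continuity and generic continuity of the solution set in the space of all objectives, for compact feasible sets and finitely many criteria. Genericity in that space says nothing about a prescribed parametric family. Gorno, Rivello 2023 treat compact feasible sets under a continuity condition on domains of comparability. Han 2026 treats weakly minimal points of cone sequentially compact sets. Daniilidis, Pang 2009 prove generic continuity of closed-valued semialgebraic multifunctions.

We prove the following, for continuous families whose value sets have the domination property and only strict minimal points.

- For a polyhedral cone, a fixed objective and a metrizable parameter space, the assumption on the performance multifunction holds automatically outside a meagre set. Theorems 6.2 and 6.3 contain this statement and its versions for other cones, varying objectives and weakly well-posed problems.
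- For every nonpolyhedral cone with nonempty interior, there is such a family of well-posed problems that is stable at no parameter (Theorem 6.4).

The main tool is Theorem 3.2, a one-sided version of the theorem of Fort 1951. For separable ranges, it replaces compactness by a necessary and sufficient order condition.

Unlike Bednarczuk's theorem, these results make assumptions at all parameters and allow an exceptional set. Examples 6.7 and 6.8 show why. Theorem 6.9 is the pointwise complement. It replaces the hypotheses of Theorem 6.6 of Bednarczuk 1994 by necessary and sufficient ones, when the objective is perturbed as well.

Let $Y\ne\{0\}$ be a real Hausdorff topological vector space and $\mathcal K\subset Y$ a closed convex pointed cone. We write $y\preceq z$ if $z-y\in\mathcal K$. Throughout, one of the following is assumed, the first being used whenever it applies.

1. $\operatorname{int}\mathcal K\neq\emptyset$. We fix $e\in\operatorname{int}\mathcal K$ and put $p(y)=\inf\{t>0\mid -te\preceq y\preceq te\}$.
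2. $Y$ is a Banach space and $\mathcal K-\mathcal K=Y$. We put $p(y)=\|y\|$.

In both cases $p$ is a continuous norm. Let $B_r=\{y\mid p(y)<r\}$. For every $0$-neighbourhood $O$ there is $r>0$ with

$$B_r\subset (O\cap\mathcal K)-\mathcal K. \tag{1}$$

In the first case take $r$ with $re\in O$. In the second, use the Krein–Šmulian theorem (see Andô 1962): there is $c$ such that every $y$ equals $k_1-k_2$ with $k_i\in\mathcal K$ and $\|k_i\|\le c\|y\|$.

Let $X$ be a Hausdorff space, $f:X\to Y$, and $\emptyset\ne A_0\subset X$. We consider the problem

$$(P)\qquad \mathcal K\text{-minimize } f \text{ on } A_0 .$$

For $A\subset Y$, let $\operatorname{Min}A=\{y\in A\mid A\cap(y-\mathcal K)=\{y\}\}$. The **minimal set** of $(P)$ is $\operatorname{Min}=\operatorname{Min}f(A_0)$, and its **solution set** is $S=A_0\cap f^{-1}(\operatorname{Min})$.

## 2. Domination property and its variants

We measure the failure of $y\preceq z$ by

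$$\rho(y,z)=\inf_{k\in\mathcal K}p(y-z+k),\qquad \rho(y,C)=\inf_{z\in C}\rho(y,z),$$

with $\rho(y,\emptyset)=\infty$. Thus $\rho(y,z)<r$ means $y\in z+B_r-\mathcal K$. We have

$$\rho(y,z)\le p(y-z),\qquad \rho(y,C)\le\rho(y,z)+\rho(z,C),$$

so $\rho$ is continuous. By (1) and the closedness of $\mathcal K$, $\rho(y,z)=0$ if and only if $y\preceq z$. If $\operatorname{int}\mathcal K\ne\emptyset$, then $\rho(y,z)=\min\{t\ge0\mid y\preceq z+te\}$.

A set $C$ is **bounded below** if $\sup_{y\in C}\rho(0,y)<\infty$. When $\operatorname{int}\mathcal K\neq\emptyset$, this means that $C$ has a lower bound. The words *separable* and *totally bounded* refer to the norm $p$.

**DEFINITION 2.1** *A set $A\subset Y$ has the **domination property** (DP) if $A\subset\operatorname{Min}A+\mathcal K$. A point $\eta\in\operatorname{Min}A$ is **strict** if for every $0$-neighbourhood $W$ there is $r>0$ such that*

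$$\{y\in A\mid\rho(y,\eta)<r\}\subset\eta+W .$$

*We call $A$ **regular** if it has (DP) and all its minimal points are strict.*

Strict minimality is taken from Bednarczuk 2002A. The next fact is standard.

**PROPOSITION 2.2** *Compact sets are regular. If $\dim Y<\infty$, closed sets that are bounded below are regular.*

PROOF. In both cases the sets $\{y\in A\mid\rho(y,z)\le r\}$, $r\ge0$, are compact. For $r=0$, the finite intersection property and Zorn's lemma give (DP). For $z=\eta\in\operatorname{Min}A$, these sets decrease to $\{\eta\}$ as $r\downarrow0$, so they eventually lie in any neighbourhood of $\eta$. ■

**DEFINITION 2.3** *Let $\operatorname{int}\mathcal K\neq\emptyset$. A set $A$ has the **containment property** (CP) if for every $0$-neighbourhood $W$ there are $s>0$ and $E\subset\operatorname{Min}A$ with*

$$A\setminus(\operatorname{Min}A+W)\subset E+se+\mathcal K .$$

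*It has the **finite containment property** (FCP) if $E$ can always be chosen finite.*

Each set $-se+\mathcal K$ is a $0$-neighbourhood, and each $0$-neighbourhood contains some $-se$. Hence (CP) agrees with Definition 2.2 of Bednarczuk 1994.

## 3. Definitions and preliminary results

Let $F$ be a multifunction on a topological space $U$. It is **upper continuous** (u.s.c.) at $u_0$ if every open set containing $F(u_0)$ contains $F(u)$ for $u$ near $u_0$. It is **lower continuous** (l.s.c.) at $u_0$ if every open set meeting $F(u_0)$ meets $F(u)$ for $u$ near $u_0$.

If the values lie in a topological vector space, $F$ is **upper Hausdorff continuous** (u.H.c.) at $u_0$ if, for every $0$-neighbourhood $O$, we have $F(u)\subset F(u_0)+O$ near $u_0$. For values in $Y$, replacing $O$ by $O-\mathcal K$ defines **$(-\mathcal K)$-u.H.c.** By (1), this is equivalent to the following: for every $r>0$,

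$$\rho(y,F(u_0))<r\quad\text{for all }y\in F(u)\text{ and all }u\text{ near }u_0 .$$

A set is **meagre** if it is a countable union of nowhere dense sets. In a complete metric space its complement is dense. We write $F(O)=\bigcup_{u\in O}F(u)$. We put $D=\mathbb Q\cap(0,1)$ and fix an enumeration $(q_n)_{n\ge1}$ of $D$, without repetitions, whose even and odd subsequences are both dense.

**DEFINITION 3.1** *A **ladder** is a family $(y_q)_{q\in D}$ in $Y$ such that, for some $c>0$,*

$$\rho(y_{q'},y_q)\ge c\quad\text{whenever } q<q' .$$

This notion is suggested by the theorem of Bonnet 1975 that a countable ordered set has countably many initial intervals exactly when it contains neither an infinite antichain nor a copy of $\mathbb Q$. We do not use that theorem.

**THEOREM 3.2** *For a separable set $Z\subset Y$ the following conditions are equivalent:*

*(i) $Z$ contains no ladder,*

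*(ii) for every topological space $U$, every l.s.c. multifunction $F:U\rightrightarrows Z$ is $(-\mathcal K)$-u.H.c. at all points outside a meagre set.*

*Empty values are allowed in (ii).*

PROOF. $(ii)\to(i)$. Given a ladder, put $U=(0,1)$ and $F(u)=\{y_q\mid q<u\}$. Then $F$ is l.s.c. If $u_0<q<u$, then $y_q\in F(u)$ and $\rho(y_q,F(u_0))\ge c$. So $F$ is nowhere $(-\mathcal K)$-u.H.c.

$(i)\to(ii)$. Fix $r>0$. In Steps 1 and 2 all open sets are nonempty. Say that $y\in Z$ **splits** an open set $O\subset U$ if there are open sets $O^0,O^1\subset O$ with

$$\rho(y,F(u))\ge3r\ \text{ on }O^0,\qquad \rho(y,F(u))<r\ \text{ on }O^1 .$$

A point that splits an open set splits every larger one. For $y,O^0,O^1$ as above,

$$z\text{ splits }O^0\ \Rightarrow\ \rho(y,z)\ge2r,\qquad z\text{ splits }O^1\ \Rightarrow\ \rho(z,y)\ge 2r. \tag{2}$$

For the first implication, take $u\in O^0$ with $\rho(z,F(u))<r$ and use $\rho(y,F(u))\le\rho(y,z)+\rho(z,F(u))$. For the second, take $u\in O^1$ with $\rho(z,F(u))\ge 3r$ and exchange $y$ and $z$.

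For $C\subset Z$, call the pair $(C,O)$ **rich** if every open subset of $O$ is split by a point of $C$. If $(C_1\cup\dots\cup C_n,O)$ is rich, then $(C_i,O')$ is rich for some $i$ and some open $O'\subset O$. Otherwise, shrinking $O$ successively $n$ times would give an open set split by no point of any $C_i$.

*Step 1. If $(C,O)$ is rich, then some $y\in C$ splits $O$ with sets $O^0,O^1$ such that $(\{z\in C\mid\rho(y,z)<r\},O^1)$ is rich.*

Choose $y_1\in C$ splitting $O$, with sets $O_1^0,O_1^1$. Given $y_1,\dots,y_n$, choose, if possible, a point $y_{n+1}\in C$ that splits $O_n^1$ and satisfies $\rho(y_i,y_{n+1})\ge r$ for all $i\le n$. Let $O_{n+1}^0,O_{n+1}^1\subset O_n^1$ be the corresponding sets.

By (2), we also have $\rho(y_{n+1},y_i)\ge2r$ for $i\le n$. If the process never stopped, $q_n\mapsto y_n$ would be a ladder. So it stops at some $n$.

Then every point of $C$ that splits $O_n^1$ belongs to one of the sets $C_i=\{z\in C\mid\rho(y_i,z)<r\}$, $i\le n$. Hence $(C_1\cup\dots\cup C_n,O_n^1)$ is rich. So $(C_i,O')$ is rich for some $i$ and some $O'\subset O_n^1\subset O_i^1$. Take $y=y_i$, $O^0=O_i^0$ and $O^1=O'$.

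*Step 2. No pair $(Z,O)$ is rich.*

Suppose that $(C_\emptyset,O_\emptyset)=(Z,O)$ is rich. We define rich pairs $(C_s,O_s)$ for all finite binary words $s$. Apply Step 1 to $(C_s,O_s)$ to obtain $y_s,O^0,O^1$, and put

$$(C_{s0},O_{s0})=(C_s,O^0),\qquad (C_{s1},O_{s1})=(\{z\in C_s\mid\rho(y_s,z)<r\},O^1).$$

Order the words by requiring $t<s<t'$ whenever $t$ begins with $s0$ and $t'$ begins with $s1$. This is a countable dense linear order without endpoints, so it is isomorphic to $D$. For such $t,s,t'$, (2) gives

$$\rho(y_s,y_t)\ge2r,\qquad\rho(y_{t'},y_s)\ge2r .$$

Since $y_{t'}\in C_{s1}$, we also get

$$\rho(y_{t'},y_t)\ge\rho(y_s,y_t)-\rho(y_s,y_{t'})\ge r .$$

These three inequalities cover all pairs of distinct words. Thus $(y_s)$ is a ladder, contrary to (i).

*Step 3.* Let $\mathcal O$ be a maximal family of pairwise disjoint nonempty open sets that are split by no point of $Z$. By Step 2, its union is dense in $U$.

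Let $O\in\mathcal O$ and $y\in F(O)$. By lower continuity, $\{u\in O\mid\rho(y,F(u))<r\}$ is open, and it is nonempty. Since $y$ does not split $O$, the relatively closed set

$$N(O,y)=\{u\in O\mid\rho(y,F(u))\ge3r\}$$

has empty interior. So it is nowhere dense.

For each $O\in\mathcal O$ with $F(O)\neq\emptyset$, choose a sequence $(y_{O,n})$ dense in $F(O)$. As the members of $\mathcal O$ are disjoint and open, $\bigcup_O N(O,y_{O,n})$ is nowhere dense for each $n$. Hence

$$N_r=\Big(U\setminus\bigcup\mathcal O\Big)\cup\bigcup_n\bigcup_O N(O,y_{O,n})$$

is meagre. If $u_0\notin N_r$, then $u_0$ lies in some $O\in\mathcal O$, and by density $\rho(y,F(u_0))<4r$ for all $y\in F(O)$. The set $\bigcup_jN_{1/j}$ is the required meagre set. ■

The cone $\mathcal K$ is **polyhedral** if it is an intersection of finitely many closed half-spaces. Under our standing assumptions this forces $\dim Y<\infty$ and $\operatorname{int}\mathcal K\neq\emptyset$. Part (i) below is an approximate form of the lemma of Dickson 1913.

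**PROPOSITION 3.3** *Let $\operatorname{int}\mathcal K\ne\emptyset$, and let $\Delta$ be the set of linear functionals $\varphi$ with $\varphi\ge0$ on $\mathcal K$ and $\varphi(e)=1$.*

*(i) If $\mathcal K$ is polyhedral and $C$ is bounded below, then $C$ contains no ladder. Moreover, for each $r>0$ there is a finite $E\subset C$ with $C\subset E-re+\mathcal K$.*

*(ii) If $\mathcal K$ is not polyhedral, there are $k_n\in\mathcal K$ and $\psi_n\in\Delta$, $n\ge1$, with $\psi_n(k_n)=0$ and $\psi_m(k_n)\ge n+1$ for $m\ne n$.*

PROOF. (i) Write $\mathcal K=\{y\mid\varphi_l(y)\ge0,\ l=1,\dots,m\}$ with $\varphi_l\in\Delta$. Every sequence $(y_n)$ in $C$ has a subsequence along which each $\varphi_l$ either converges or increases. Hence, for each $r>0$, there are $i<j$ with $\rho(y_i,y_j)<r$.

A ladder, taken along a decreasing sequence of indices, would violate this. If no finite $E$ existed, we could choose $y_j\in C$ outside $\{y_1,\dots,y_{j-1}\}-re+\mathcal K$ for all $j$, which would violate it too.

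(ii) Since $|\varphi|\le p$ for $\varphi\in\Delta$, the convex set $\Delta$ is weak\* compact. By the Hahn–Banach theorem, $\mathcal K=\{y\mid\varphi(y)\ge0\text{ for all }\varphi\in\Delta\}$. As $\mathcal K$ is not polyhedral, the Krein–Milman theorem shows that $\Delta$ has infinitely many extreme points.

There are pairwise disjoint open sets $V_n\subset\Delta$, each containing an extreme point $\varphi_n$. Indeed, let an open set $G$ contain infinitely many extreme points. Two of them have open neighbourhoods in $G$ with disjoint closures. One of these closures omits infinitely many of the extreme points in $G$. Take that neighbourhood as $V_n$ and continue in $G\setminus\operatorname{cl}V_n$.

By Milman's theorem, the extreme points of the closed convex hull of the compact set $\Delta\setminus V_n$ belong to $\Delta\setminus V_n$. So $\varphi_n$ is not in this hull, and there is $z_n\in Y$ with

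$$\varphi_n(z_n)<\min_{\varphi\in\Delta\setminus V_n}\varphi(z_n).$$

Let $\psi_n$ minimize $\varphi(z_n)$ over $\Delta$. Then $\psi_n\in V_n$. Put $k_n=t_n(z_n-\psi_n(z_n)e)$ with $t_n>0$. Then $k_n\in\mathcal K$ and $\psi_n(k_n)=0$. For large $t_n$ we have $\varphi(k_n)\ge n+1$ on $\Delta\setminus V_n$, a set that contains all $\psi_m$ with $m\ne n$. ■

The next lemma is a form of the theorem of Fort 1951.

**LEMMA 3.4** *Let $F:U\rightrightarrows Y$ be l.s.c. Outside a meagre set, $F$ is $(-\mathcal K)$-u.H.c. at every point where its value is totally bounded.*

PROOF. Let $G_{j,n}$ be the set of $u$ such that $F(u)$ contains $n$ points with mutual $p$-distances greater than $1/j$. These sets are open, so the union of their boundaries is meagre.

Let $u_0$ lie outside this union, with $F(u_0)$ totally bounded. Fix $j$, and take the largest $n\ge0$ with $u_0\in G_{j,n}$, with corresponding points $y_1,\dots,y_n$. For $u$ near $u_0$ we have $u\notin G_{j,n+1}$. Also, $F(u)$ contains points $y_i'\in y_i+B_{1/j}$ with mutual distances greater than $1/j$. Every point of $F(u)$ is then within $1/j$ of some $y_i'$. Hence $F(u)\subset F(u_0)+B_{2/j}$. ■

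The first step of the next proof goes back to Choquet 1948.

**LEMMA 3.5** *Let $(U,d)$ be a metric space and let $F:U\rightrightarrows Y$ be u.s.c. on $U$. For every $u_0$ outside a meagre set there is $n$ such that $F(u)\setminus B_n=F(u_0)\setminus B_n$ for all $u$ near $u_0$.*

PROOF. Put

$$U_n=\{u\mid F(v)\setminus B_n\subset F(u)\text{ whenever }d(v,u)<1/n\}.$$

These sets cover $U$. Otherwise, for some $u$ there would be $v_n\to u$ and $y_n\in F(v_n)\setminus F(u)$ with $p(y_n)\ge n$. The set $\{y_n\}$ is closed, and its complement would violate upper continuity at $u$.

Let $u_0$ lie on the boundary of none of the closed sets $\operatorname{cl}U_n$. Choose $n$ with $u_0\in U_n$. Then $u_0$ has an open neighbourhood $O\subset\operatorname{cl}U_n$ on which $d(\cdot,u_0)<1/n$. For $u\in O$ we have $F(u)\setminus B_n\subset F(u_0)$.

Conversely, let $y\in F(u_0)\setminus B_n$. The set $\{v\mid y\in F(v)\}$ contains $O\cap U_n$, and it is closed by upper continuity. So it contains $O$. ■

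## 4. Well-posedness and its basic properties

For $\varepsilon\in\mathcal K$ and $\eta\in\operatorname{Min}$, put

$$\Pi^\eta(\varepsilon)=\{x\in A_0\mid f(x)\preceq\eta+\varepsilon\},\qquad\Pi(\varepsilon)=\bigcup_{\eta\in\operatorname{Min}}\Pi^\eta(\varepsilon).$$

Note that $\Pi(0)=S$.

**DEFINITION 4.1** (Bednarczuk 1994) *Let $\operatorname{Min}\neq\emptyset$. The problem $(P)$ is **well-posed** if $\Pi$ is u.s.c. at $0$, and **$\eta$-well-posed** if every $\Pi^\eta$ is u.s.c. at $0$. When $X$ is a topological vector space, $(P)$ is **weakly well-posed** if $\Pi$ is u.H.c. at $0$.*

**PROPOSITION 4.2** *Let $\operatorname{Min}\ne\emptyset$ and $L(r)=\{x\in A_0\mid\rho(f(x),\operatorname{Min})<r\}$ for $r>0$. Then $(P)$ is well-posed if and only if every open set containing $S$ contains some $L(r)$. It is weakly well-posed if and only if every set $S+W$, with $W$ a $0$-neighbourhood, contains some $L(r)$.*

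PROOF. We have $\Pi(\varepsilon)\subset L(r)$ for $\varepsilon\in\mathcal K\cap B_r$. For $O$ and $r$ as in (1), we have $L(r)\subset\Pi(O\cap\mathcal K)$. ■

**PROPOSITION 4.3** *Let $f$ be continuous.*

*(i) If $(P)$ is $\eta$-well-posed and $f(A_0)$ has (DP), then $f(A_0)$ is regular.*

*(ii) If $A_0$ is compact and $\operatorname{Min}$ is closed, then $(P)$ is well-posed.*

PROOF. (i) Let $\eta\in\operatorname{Min}$ and let $W$ be an open $0$-neighbourhood. The open set $f^{-1}(\eta+W)$ contains $\Pi^\eta(0)$. By (1), it therefore contains $\{x\in A_0\mid\rho(f(x),\eta)<r\}$ for some $r>0$.

(ii) The set $\operatorname{Min}$ is nonempty and compact. Hence the compact sets $\{x\in A_0\mid\rho(f(x),\operatorname{Min})\le r\}$ decrease to $S$ as $r\downarrow0$. ■

## 5. Conditions for stability in the objective space

Let $\mathcal A:U\rightrightarrows Y$ have nonempty values, and let $\mathcal P(u)=\operatorname{Min}\mathcal A(u)$. The first statement is essentially due to Bednarczuk 2002A. We include the short proof.

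**PROPOSITION 5.1** *If $\mathcal A$ is l.s.c. and u.H.c. on $U$ and has regular values, then $\mathcal P$ is l.s.c. on $U$.*

PROOF. Let $\eta\in\mathcal P(u_0)$ and let $W$ be a $0$-neighbourhood. Choose $r$ so that $y\in\mathcal A(u_0)$ and $\rho(y,\eta)<2r$ imply $y\in\eta+W$.

For $u$ near $u_0$, the set $\mathcal A(u)$ meets $\eta+B_r$ and lies in $\mathcal A(u_0)+(W\cap B_r)$. By (DP), there is $\eta'\in\mathcal P(u)$ with $\rho(\eta',\eta)<r$. Write $\eta'=y+w$ with $y\in\mathcal A(u_0)$ and $w\in W\cap B_r$. Then $\rho(y,\eta)<2r$, so $\eta'\in\eta+W+W$. ■

We shall use the condition

$$(L)\qquad\mathcal P(U)\text{ is separable and contains no ladder that is bounded below.}$$

By Proposition 3.3, **$(L)$ always holds when $\mathcal K$ is polyhedral.**

**THEOREM 5.2** *Let $\mathcal A$ be l.s.c. and u.H.c. on $U$, with regular values. There is a meagre set $N\subset U$ such that $\mathcal P$ is $(-\mathcal K)$-u.H.c. at $u_0\notin N$ in each of the following cases:*

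*(a) $\mathcal P(u_0)$ is totally bounded,*

*(b) $(L)$ holds and $\mathcal P(u_0)$ is bounded below,*

*(c) $(L)$ holds, $U$ is metrizable, and $\mathcal A$ is u.s.c. on $U$.*

PROOF. By Proposition 5.1, $\mathcal P$ is l.s.c. So (a) follows from Lemma 3.4.

Assume $(L)$. For $j\in\mathbb N$ put $\mathcal P_j(u)=\{y\in\mathcal P(u)\mid\rho(0,y)<j\}$. This multifunction is l.s.c., being the intersection of $\mathcal P$ with a fixed open set. Its range is separable and contains no ladder. By Theorem 3.2, all $\mathcal P_j$ are $(-\mathcal K)$-u.H.c. outside one meagre set. For $u_0$ outside this set it suffices to find $j$ with

$$\mathcal P(u)\subset\mathcal P(u_0)\cup\mathcal P_j(u)\quad\text{for }u\text{ near }u_0. \tag{3}$$

In case (b), upper Hausdorff continuity and (DP) give $\mathcal A(u)\subset\mathcal P(u_0)+\mathcal K+B_1$ near $u_0$. The right-hand side is bounded below, which gives (3).

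In case (c), exclude also the meagre set of Lemma 3.5 for $\mathcal A$. Then, for some $j$, we have $\mathcal A(u)\setminus B_j=\mathcal A(u_0)\setminus B_j$ near $u_0$. Let $y\in\mathcal P(u)\setminus\mathcal P(u_0)$. If $y\in B_j$, then $\rho(0,y)<j$.

Otherwise $y$ is a nonminimal point of $\mathcal A(u_0)$. So there is $z\in\mathcal A(u_0)$ with $z\preceq y$ and $z\ne y$. Since $y\in\mathcal P(u)$, we have $z\notin\mathcal A(u)$, and hence $z\in B_j$. Therefore $\rho(0,y)\le\rho(0,z)+\rho(z,y)<j$. This proves (3). ■

Case (a) only combines known tools. In cases (b) and (c), the conclusion of Fort's theorem, upper Hausdorff continuity, can fail at every point.

**EXAMPLE 5.3** Let $\mathcal K=\mathbb R^3_+$, $U=(0,1)$ and

$$\mathcal A(u)=\{(u,-1,0)\}\cup\{(q_n,-q_n,n)\mid n\ge1\}.$$

Both (b) and (c) apply. The point $(q_n,-q_n,n)$ is minimal exactly when $q_n<u$, so $\mathcal P$ is nowhere u.H.c.

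At a prescribed parameter we have the following criterion.

**PROPOSITION 5.4** *Let $\operatorname{int}\mathcal K\ne\emptyset$. If $\mathcal A$ is l.s.c. and u.H.c. at $u_0$ and $\mathcal A(u_0)$ has (FCP), then $\mathcal P$ is $(-\mathcal K)$-u.H.c. at $u_0$.*

PROOF. Given $r>0$, choose $s\in(0,r)$ and a finite $E\subset\mathcal P(u_0)$ with

$$\mathcal A(u_0)\setminus(\mathcal P(u_0)+B_r)\subset E+3se+\mathcal K .$$

For $u$ near $u_0$, the set $\mathcal A(u)$ lies in $\mathcal A(u_0)+B_s$ and meets $\eta+B_s$ for every $\eta\in E$. Let $y\in\mathcal P(u)$, and take $y_0\in\mathcal A(u_0)$ with $p(y-y_0)<s$.

If $y_0\notin\mathcal P(u_0)+B_r$, then $\eta+2se\preceq y$ for some $\eta\in E$. Thus $\eta'+se\preceq y$ for some $\eta'\in\mathcal A(u)$, which contradicts minimality. So $y_0\in\mathcal P(u_0)+B_r$, and $\rho(y,\mathcal P(u_0))<2r$. ■

## 6. Stability results

We consider the family of problems

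$$(P_u)\qquad\mathcal K\text{-minimize } f_u\text{ on }\mathcal R(u),\qquad u\in U,$$

where each $f_u:X\to Y$ is continuous and each $\mathcal R(u)$ is nonempty. The **value sets** are $\mathcal A(u)=f_u(\mathcal R(u))$. The **performance multifunction** is $\mathcal P(u)=\operatorname{Min}\mathcal A(u)$, and the **solution multifunction** is $\mathcal S(u)=\mathcal R(u)\cap f_u^{-1}(\mathcal P(u))$. In Bednarczuk 1994 the objective does not depend on $u$.

The family is **continuous** at $u_0$ if $f_u\to f_{u_0}$ uniformly on $X$ as $u\to u_0$, and $\mathcal R$ is l.s.c. and u.s.c. at $u_0$. It is **H-continuous** at $u_0$ if the same holds with u.H.c. in place of u.s.c., where $X$ is a topological vector space and $f_{u_0}$ is uniformly continuous.

In either case $\mathcal A$ is l.s.c. and u.H.c. at $u_0$. Indeed, $u\mapsto f_{u_0}(\mathcal R(u))$ has both properties, and uniform convergence transfers them to $\mathcal A$. If the family is continuous at $u_0$ and $f_u$ does not depend on $u$, then $\mathcal A$ is also u.s.c. at $u_0$.

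We first extend Theorems 6.1 and 6.3 of Bednarczuk 1994 to the present cones and objectives. The sufficiency argument follows hers.

**THEOREM 6.1** *Suppose that $f_u\to f_{u_0}$ uniformly as $u\to u_0$.*

*(i) Let $\mathcal R$ be u.s.c. at $u_0$ and $(P_{u_0})$ well-posed. Then $\mathcal S$ is u.s.c. at $u_0$ if and only if $\mathcal P$ is $(-\mathcal K)$-u.H.c. at $u_0$.*

*(ii) Let $X$ be a topological vector space, $f_{u_0}$ uniformly continuous, $\mathcal R$ u.H.c. at $u_0$, and $(P_{u_0})$ weakly well-posed. Then $\mathcal S$ is u.H.c. at $u_0$ if and only if $\mathcal P$ is $(-\mathcal K)$-u.H.c. at $u_0$.*

PROOF. Put $g(x)=\rho(f_{u_0}(x),\mathcal P(u_0))$. This function vanishes on $\mathcal S(u_0)$. It is continuous, and uniformly continuous in (ii). By uniform convergence, $\mathcal P$ is $(-\mathcal K)$-u.H.c. at $u_0$ if and only if

$$\text{for every }r>0,\quad\mathcal S(u)\subset\{g<r\}\ \text{ for }u\text{ near }u_0. \tag{4}$$

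The set $\{g<r\}$ is open, and in (ii) it contains $\mathcal S(u_0)+W$ for some $0$-neighbourhood $W$. This proves necessity. Now assume (4).

(i) Let $Q\supset\mathcal S(u_0)$ be open. By Proposition 4.2, for some $r>0$ the open set $Q\cup\{g>r\}$ contains $\mathcal R(u_0)$. It therefore contains $\mathcal R(u)$ near $u_0$. By (4), $\mathcal S(u)\subset Q$ near $u_0$.

(ii) Let $W$ be a $0$-neighbourhood. Choose $r$ with $\mathcal R(u_0)\cap\{g<2r\}\subset\mathcal S(u_0)+W$. Choose a $0$-neighbourhood $W'\subset W$ such that $|g(x)-g(x')|<r$ whenever $x-x'\in W'$. For $u$ near $u_0$, every $x\in\mathcal S(u)$ satisfies $g(x)<r$ and $x\in x'+W'$ for some $x'\in\mathcal R(u_0)$. Then $g(x')<2r$, so $x\in\mathcal S(u_0)+W+W$. ■

Our main result contains no continuity assumption on $\mathcal P$ and no containment property.

**THEOREM 6.2** *Suppose that*

- *the family is continuous at every point of $U$,*
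- *every value set is regular.*

*Then there is a meagre set $N\subset U$ such that $\mathcal S$ is upper continuous at every $u_0\notin N$ for which $(P_{u_0})$ is well-posed and one of the following holds:*

*(a) $\mathcal P(u_0)$ is totally bounded,*

*(b) $(L)$ holds and $\mathcal P(u_0)$ is bounded below,*

*(c) $(L)$ holds, $U$ is metrizable, and $f_u$ does not depend on $u$.*

**THEOREM 6.3** *Suppose that*

- *the family is H-continuous at every point of $U$,*
- *every value set is regular.*

*Then there is a meagre set $N\subset U$ such that $\mathcal S$ is upper Hausdorff continuous at every $u_0\notin N$ for which $(P_{u_0})$ is weakly well-posed and (a) or (b) holds.*

PROOF OF THEOREMS 6.2 AND 6.3. As noted above, $\mathcal A$ is l.s.c. and u.H.c. on $U$, and it is u.s.c. in case (c). Apply Theorem 5.2 and then Theorem 6.1. ■

Only the reference parameter $u_0$ has to avoid $N$. The perturbed parameter ranges over a full neighbourhood of $u_0$, and the perturbed problems need not be well-posed.

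By Propositions 2.2 and 4.3, regularity holds if the feasible sets are compact. It also holds if $\dim Y<\infty$ and the value sets are closed and bounded below, or if the problems are $\eta$-well-posed with (DP).

We now determine the cones for which $(L)$ can be omitted in case (c).

**THEOREM 6.4** *Let $\operatorname{int}\mathcal K\neq\emptyset$. The following conditions are equivalent:*

*(i) $\mathcal K$ is polyhedral,*

*(ii) for every continuous family over a metrizable space, with a fixed objective and regular value sets, the parameters at which the problem is well-posed but $\mathcal S$ is not upper continuous form a meagre set.*

*If $\mathcal K$ is not polyhedral, there is such a family over $(0,1)$ with $X=Y$, the identity as objective, and closed feasible sets contained in $\mathcal K$, in which all problems are well-posed and $\eta$-well-posed but $\mathcal S$ is nowhere u.H.c.*

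PROOF. $(i)\to(ii)$ follows from Theorem 6.2(c) and Proposition 3.3(i).

Let $\mathcal K$ be nonpolyhedral, and take $k_n,\psi_n$ from Proposition 3.3(ii). Put

$$y_n=q_ne+k_n,\qquad\mathcal R(u)=\{ue\}\cup\{y_n\mid n\ge1\}.$$

The multifunction $\mathcal R$ is l.s.c. and u.s.c. Its values are closed because $p(y_n)\to\infty$. Since $\rho(y,z)\ge\psi_m(y-z)$ for all $m$, we get

$$\rho(y_n,y_m)\ge1\ \ (m\ne n),\qquad\rho(y_n,ue)\ge1,\qquad\rho(ue,y_n)=\max\{u-q_n,0\}.$$

Hence (DP) holds and

$$\mathcal S(u)=\{ue\}\cup\{y_n\mid q_n<u\}.$$

Every nonminimal feasible point $y$ has $\rho(y,\mathcal S(u))\ge1$, so $(P_u)$ is well-posed. For each minimal $\eta$, the function $\rho(\cdot,\eta)$ is bounded away from zero on $\mathcal R(u)\setminus\{\eta\}$. So $(P_u)$ is $\eta$-well-posed and $\mathcal R(u)$ is regular.

Finally, if $u_0<q_n<u$, then $y_n\in\mathcal S(u)$ and $y_n\notin\mathcal S(u_0)+B_1$. Thus $\mathcal S$ is not u.H.c., and hence not u.s.c., at any $u_0$. ■

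In fact every ladder that is bounded below produces such a family, once two bounded scalar criteria are added.

**EXAMPLE 6.5** Let $\operatorname{int}\mathcal K\neq\emptyset$, and let $(y_q)$ be a ladder with constant $c\le1$ and lower bound $z$. Order $Y\times\mathbb R^2$ by $\mathcal K\times\mathbb R^2_+$, with interior point $(e,1,1)$, and take the identity as objective. For $q\in D$ and $u\in(0,1)$ put $\theta(q)=\sum_{q_n\le q}2^{-n}$ and

$$x_q=(y_q,q,-\theta(q)),\qquad a(u)=(z,u,-2),\qquad\mathcal R(u)=\{a(u)\}\cup\{x_q\mid q\in D\}.$$

Then $\rho(x_q,x_{q_n})$ is at least $c$ for $q>q_n$, and at least $2^{-n}$ for $q<q_n$. Also $\rho(x_q,a(u))\ge1$ and $\rho(a(u),x_q)=\max\{u-q,0\}$. Hence $\mathcal S(u)=\{a(u)\}\cup\{x_q\mid q<u\}$. As in the last proof, the family is continuous, all problems are well-posed with regular value sets, and $\mathcal S$ is nowhere u.H.c.

Well-posedness cannot be dropped, even for a linear objective and compact convex feasible sets.

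**EXAMPLE 6.6** Let $\mathcal K=\mathbb R^3_+$, $e=(1,1,1)$, and let $f:\mathbb R^3\times\mathbb R\to\mathbb R^3$ be the projection. Put $a=(0,0,1)$ and $a_n=(-1/n,1/n^2,1)$. For $u\in(0,1)$, let $\mathcal R(u)$ be the convex hull of the compact set consisting of the origin and the points

$$(a,0),\quad(a,\pm1),\quad(a_n,0),\quad x_n(u)=\Big(a_n+\tfrac{|u-q_n|}{n}e,\ (-1)^n\Big),\qquad n\ge1 .$$

Then $\mathcal R$ is Lipschitz in the Hausdorff metric.

If a solution is written as a convex combination of these points, only solutions can have positive weight. The points $(a,\pm1)$ are dominated by the origin, and $x_n(u)$ is dominated by $(a_n,0)$ unless $u=q_n$. So the last coordinate never takes both signs on $\mathcal S(u)$.

On the other hand, $a_n$ is the unique minimizer of $2y_1/n+y_2$ on $f(\mathcal R(u))$, so $x_n(q_n)\in\mathcal S(q_n)$. Every interval contains points $q_n$ with $n$ of either parity. Hence $\mathcal S$ is nowhere u.H.c.

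The exceptional set can contain any prescribed meagre set, in particular one of full measure.

**EXAMPLE 6.7** Let $E_n\subset U=[0,1]$ be closed and nowhere dense. Put $h(u)=-1/n$ if $n$ is the first index with $u\in E_n$, and $h(u)=0$ if there is no such index. The function $h$ is lower semicontinuous, so

$$G=\operatorname{conv}\{(v,v^2,t)\mid v\in[0,1],\ h(v)\le t\le0\}$$

is compact. Let $\mathcal R(u)=\{y\in\mathbb R^2\mid(u,y)\in G\}$, with $\mathcal K=\mathbb R^2_+$ and the identity as objective.

Compactness of $G$ gives upper continuity of $\mathcal R$. Joining points of $G$ to $(0,0,0)$ and $(1,1,0)$ gives lower continuity. The minimal set of a compact convex planar set is closed, so all problems are well-posed by Proposition 4.3.

By strict convexity of $v^2$, we have $y_1\ge u^2$ on $\mathcal R(u)$, with equality exactly on $\{u^2\}\times[h(u),0]$. So the maximum of $y_2$ on $\mathcal S(u)$ equals $h(u)$. Since $h=0$ on a dense set, $\mathcal S$ is not u.H.c. at any point of $\bigcup_nE_n$.

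Lower continuity of $\mathcal R$ and strictness of minimal points cannot be dropped either.

**EXAMPLE 6.8** Take $U=(0,1)$, the identity as objective, and the nonnegative orthant as cone.

(i) Let $\mathcal R(u)=\{(0,0),(0,1)\}$ for irrational $u$, and add the point $(-1/n,1)$ when $u=q_n$. Then $\mathcal R$ is u.s.c. with finite values, so all problems are well-posed with regular value sets. The points $(-1/n,1)\in\mathcal S(q_n)$ tend to $(0,1)$, which lies in no $\mathcal S(u)$. So $\mathcal S$ is nowhere u.H.c.

(ii) Let $\mathcal R(u)=\{(u,-u,1)\}\cup\{(s,-s,0)\mid s\in(0,1)\setminus D\}$. The family is continuous, the value sets are bounded and have (DP), and all problems are well-posed. The point $(u,-u,1)$ is minimal exactly for rational $u$, and it is then not strict. The multifunction $\mathcal S$ fails to be u.H.c. at every irrational parameter.

It remains to identify the problems that are exceptional in no family. The answer is a vector form of the classical link between Tykhonov and Hadamard well-posedness (see Dontchev, Zolezzi 1993).

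**THEOREM 6.9** *Suppose that*

- *$\operatorname{int}\mathcal K\ne\emptyset$ and $X$ is completely regular,*
- *$f$ is continuous and $S\neq\emptyset$.*

*Then the following conditions are equivalent:*

*(i) $\mathcal S$ is upper continuous at $u_0$ for every family, over any topological space, that is continuous at $u_0$ and has $f_{u_0}=f$, $\mathcal R(u_0)=A_0$,*

*(ii) $(P)$ is well-posed and $f(A_0)$ has (FCP).*

PROOF. $(ii)\to(i)$ follows from Proposition 5.4 and Theorem 6.1.

$(i)\to(ii)$. We claim that for each open $Q\supset S$ there are $s>0$ and a finite $E\subset A_0$ with

$$f(A_0\setminus Q)\subset f(E)+se+\mathcal K. \tag{5}$$

Suppose not. For each pair $\alpha=(E,s)$ choose $x_\alpha\in A_0\setminus Q$ with $f(x_\alpha)-se\notin f(E)+\mathcal K$. Choose a continuous $h_\alpha:X\to[0,1]$ equal to $1$ at $x_\alpha$ and to $0$ on $E\setminus\{x_\alpha\}$. Put

$$f_\alpha=f-sh_\alpha e,\qquad\mathcal R(\alpha)=E\cup\{x_\alpha\}.$$

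Then $x_\alpha\in\mathcal S(\alpha)\setminus Q$.

Direct the pairs by increasing $E$ and decreasing $s$. Let $U$ consist of these pairs, as isolated points, and of a point $u_0$ whose basic neighbourhoods are the tails together with $u_0$. Put $f_{u_0}=f$ and $\mathcal R(u_0)=A_0$. We have $f_\alpha\to f$ uniformly and $\mathcal R(\alpha)\subset A_0$, and each point of $A_0$ eventually belongs to $\mathcal R(\alpha)$. So the family is continuous at $u_0$, which contradicts (i). This proves (5).

If $x\in A_0\setminus Q$ and $\rho(f(x),\eta)<s/2$ for some $\eta\in\operatorname{Min}$, then (5) gives $a\in E$ with $f(a)+\frac s2e\preceq\eta$. This is impossible. Hence $L(s/2)\subset Q$, and $(P)$ is well-posed.

Next, for every $t>0$,

$$f(A_0)\subset\operatorname{Min}-te+\mathcal K. \tag{6}$$

To see this, apply (5) to $Q=f^{-1}(\operatorname{Min}-te+\operatorname{int}\mathcal K)$. If $a\in A_0\setminus Q$, there is $a_1\in E$ with $f(a_1)+se\preceq f(a)$. Then $a_1\notin Q$, since otherwise $a\in Q$. Iterating gives infinitely many distinct points of the finite set $E$. So $A_0\subset Q$, which proves (6).

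Finally, let $W$ be an open $0$-neighbourhood, and apply (5) to $Q=f^{-1}(\operatorname{Min}+W)$. By (6), for each $a\in E$ there is $\eta_a\in\operatorname{Min}$ with $\eta_a\preceq f(a)+\frac s2e$. Thus

$$f(A_0)\setminus(\operatorname{Min}+W)\subset\{\eta_a\mid a\in E\}+\tfrac s2e+\mathcal K,$$

which is (FCP). ■

**COROLLARY 6.10** *Under the assumptions of Theorem 6.9, suppose that $\operatorname{Min}$ is totally bounded, or that $\mathcal K$ is polyhedral and $\operatorname{Min}$ is bounded below. Then (i) holds if and only if $(P)$ is well-posed and $f(A_0)$ has (CP).*

PROOF. For each $s>0$ there is a finite $E\subset\operatorname{Min}$ with $\operatorname{Min}\subset E-\frac s2e+\mathcal K$. This follows from total boundedness in the first case and from Proposition 3.3(i) in the second. Hence (CP) and (FCP) coincide. ■

An $\eta$-well-posed problem with compact minimal set is well-posed (Proposition 4.7 of Bednarczuk 1994). So Corollary 6.10 contains Theorem 6.6 of that paper. For polyhedral cones and well-posed problems, it replaces compactness of the minimal set by a lower bound.

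## References

ANDÔ T. (1962) On fundamental properties of a Banach space with a cone, *Pacific Journal of Mathematics* **12**, pp. 1163–1169.

BEDNARCZUK E. (1994) An approach to well-posedness in vector optimization: consequences to stability, *Control and Cybernetics* **23**, no. 1/2.

BEDNARCZUK E. (2002A) A note on lower semicontinuity of minimal points, *Nonlinear Analysis* **50**, pp. 285–297.

BEDNARCZUK E. (2002B) Upper Hölder continuity of minimal points, *Journal of Convex Analysis* **9**, pp. 327–338.

BEDNARCZUK E. (2002C) Hölder-like properties of minimal points in vector optimization, *Control and Cybernetics* **31**, no. 3.

BEDNARCZUK E. (2007) Stability analysis for parametric vector optimization problems, *Dissertationes Mathematicae* **442**.

BONNET R. (1975) On the cardinality of the set of initial intervals of a partially ordered set, in *Infinite and Finite Sets*, North-Holland, Amsterdam, pp. 189–198.

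CHOQUET G. (1948) Convergences, *Annales de l'Université de Grenoble* **23**, pp. 57–112.

DANIILIDIS A. AND PANG C.H.J. (2009) Continuity of set-valued maps revisited in the light of tame geometry, arXiv:0905.0373.

DICKSON L.E. (1913) Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors, *American Journal of Mathematics* **35**, pp. 413–422.

DONTCHEV A.L. AND ZOLEZZI T. (1993) *Well-Posed Optimization Problems*, Springer, Berlin.

FORT M.K. (1951) Points of continuity of semi-continuous functions, *Publicationes Mathematicae Debrecen* **2**, pp. 100–102.

GORNO L. AND RIVELLO A.T. (2023) A maximum theorem for incomplete preferences, *Journal of Mathematical Economics* **106**; arXiv:2007.09781.

HAN Y. (2026) Cone sequential compactness, weak minimal point sets, and applications to set optimization problems, arXiv:2612.31957.

XIANG S.W. AND YIN W.S. (2007) Stability results for efficient solutions of vector optimization problems, *Journal of Optimization Theory and Applications* **134**, pp. 385–398.

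XIANG S.W. AND ZHOU Y.H. (2006) On essential sets and essential components of efficient solutions for vector optimization problems, *Journal of Mathematical Analysis and Applications* **315**, pp. 317–326.
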